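\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE \bf A short proof of consensus in multilayer networks with a repeated interaction pattern and two ordered time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper considers a connected undirected multilayer network in which all edges carry the same interaction matrix, with unit diagonal and a cross-layer part of spectral radius less than one. The intra-layer delay is assumed not to exceed the cross-layer delay. For this setting, Vu, Nguyen, Pham, Nguyen, and Trinh gave two sufficient conditions for consensus. We obtain both from one identity for the characteristic equation, by taking first its modulus and then its real part. The same argument gives consensus whenever the cross-layer delay is below the exact margin of the network with equal delays, and this bound cannot be increased.
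\end{abstract}

\section{Introduction}
\label{sec:intro}
In a multilayer network, each agent has several state variables, one for each layer. Neighboring agents influence each other both within a layer and across layers, as in the matrix-weighted consensus model \cite{Trinh2018}. When these two kinds of interaction have different delays $\tau_1$ and $\tau_2$, the characteristic equation contains two exponentials and a complex coefficient, and its roots are harder to locate.

The case of one delay is well understood. An undirected single-layer network has the delay margin $\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue \cite{Olfati2004}; nonuniform delays were treated in \cite{Bliman2008}. For complex $w\ne0$, all roots of $z+we^{-z}=0$ have negative real parts exactly when $|w|+|\arg w|<\pi/2$ \cite{Hara1996,Nishiguchi2021}. For several delays, the authors of \cite{Krisztin1991,Bernard2015} showed that stability with one delay implies stability for delay distributions of the same mean. Those results concern real coefficients and nonnegative delay weights, whereas the cross-layer coefficient considered here may be negative or complex.

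The closest work is that of Vu \emph{et al.} \cite{Vu2024}, who studied networks with a repeated interaction pattern. Their main result \cite[Thm.~4]{Vu2024} states that, for weak cross-layer coupling and $\tau_1\le\tau_2$, either of two upper bounds on $\tau_2$ guarantees consensus. Their proof, the only earlier one known to us, estimates the frequency of a hypothetical unstable root separately for each bound. One of the two estimates is not justified when a cross-layer eigenvalue has a negative real part (see Remark~\ref{rem:comparison}).

This paper proves that theorem, under the same assumptions, with a single frequency estimate. We regard the system as the equal-delay system plus a correction, and observe that the correction cannot raise the frequency of an unstable root above the bound valid for equal delays. As a by-product, both bounds of \cite{Vu2024} are replaced by the exact equal-delay margin. The decomposition into modes and the final comparison of real parts follow \cite{Vu2024}. Writing a difference of delayed terms as an integral is the familiar model transformation of time-delay theory \cite{Fridman2014}. The new step is the frequency estimate obtained from it. The only result on delay equations that we use without proof is the characteristic-root criterion for stability.

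Section~\ref{sec:modeling} describes the model and the statement to be proved. Section~\ref{sec:consensus} contains the proof. Two-layer networks are discussed in Section~\ref{sec:twolayer}, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:modeling}
Let $n\ge2$ agents with states $\m{x}_i\in\mb{R}^d$, $d\ge2$, interact over a graph $\mc{G}$ with Laplacian matrix $\m{L}$.

\begin{Assumption}\label{as:1}
The graph $\mc{G}$ is connected and undirected.
\end{Assumption}

\begin{Assumption}\label{as:2}
Every edge has the same weight $\m{A}=\m{I}_d+\m{A}_{\rm cross}\in\mb{R}^{d\times d}$, where $\m{A}_{\rm cross}$ has zero diagonal.
\end{Assumption}

\begin{Assumption}\label{as:3}
The eigenvalues $\mu_k=a_k+\jmath b_k$ of $\m{A}_{\rm cross}$ satisfy $|\mu_k|<1$, $k=1,\ldots,d$.
\end{Assumption}

With intra-layer delay $\tau_1\ge0$ and cross-layer delay $\tau_2\ge0$, the stacked state $\m{x}=\text{vec}(\m{x}_1,\ldots,\m{x}_n)$ obeys
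\begin{align}\label{eq:network}
\dot{\m{x}}(t)=-(\m{L}\otimes\m{I}_d)\m{x}(t-\tau_1)-(\m{L}\otimes\m{A}_{\rm cross})\m{x}(t-\tau_2).
\end{align}
The system \emph{achieves a consensus} if, for every continuous initial function, all $\m{x}_i(t)$ converge to a common vector.

Denote the eigenvalues of $\m{L}$ by $0=\lambda_1<\lambda_2\le\ldots\le\lambda_n=\lambda_{\max}$. The eigenvalues of $\m{A}$ are $\zeta_k=1+\mu_k$. They have positive real parts, so $\alpha_k=\arg\zeta_k\in(-\frac{\pi}{2},\frac{\pi}{2})$. As in \cite{Vu2024}, put\footnote{One version of \cite{Vu2024} prints $\lambda_{\min}$ in the definition of $\tau_{\max}$ in Lemma~4. The proof of that lemma shows that $\lambda_{\max}$ is meant.}
\begin{align*}
c&=\min_k\Big(\frac{\pi}{2}-|\alpha_k|\Big),\qquad
\tau_{\max}=\frac{c}{\lambda_{\max}\max_k|\zeta_k|},\\
\tau_{\max}'&=\frac{c}{\lambda_{\max}\max_k(1+|a_k|+|b_k|)}.
\end{align*}
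Our task is to establish \cite[Thm.~4]{Vu2024}, which reads as follows.

\begin{Problem}\label{prob}
Under Assumptions~\ref{as:1}--\ref{as:3}, show that \eqref{eq:network} achieves a consensus if
\begin{itemize}
\item[(i)] $0\le\tau_1\le\tau_2<\tau_{\max}/\sqrt2$, or
\item[(ii)] $0\le\tau_1\le\tau_2<\tau_{\max}'$.
\end{itemize}
\end{Problem}

We will use the following standard criterion \cite[Ch.~7]{Hale1993}. Let $\m{B}_1,\m{B}_2\in\mb{R}^{d\times d}$. If all zeros of $\det(s\m{I}_d+\m{B}_1e^{-\tau_1s}+\m{B}_2e^{-\tau_2s})$ have negative real parts, then the zero solution of $\dot{\m{y}}(t)=-\m{B}_1\m{y}(t-\tau_1)-\m{B}_2\m{y}(t-\tau_2)$ is globally exponentially stable.

\section{Consensus conditions}
\label{sec:consensus}
We first treat one scalar equation, with time scaled so that the larger delay equals one, and then return to the network.

\subsection{A scalar equation with two delays}

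\begin{Lemma}\label{lem:scalar}
Let $0\le r\le1$, $0<h<\frac{\pi}{2}$, and $\mu\in\mb{C}$ with $|\mu|<1$. If $w=h(1+\mu)$ satisfies $|w|+|\arg w|<\frac{\pi}{2}$, then all roots of
\begin{align}\label{eq:scalar}
z+he^{-rz}+h\mu e^{-z}=0
\end{align}
have negative real parts.
\end{Lemma}

\begin{proof}
Suppose that $z=\sigma+\jmath\omega$ is a root with $\sigma\ge0$. Conjugating $z$ and $\mu$ if necessary, we may take $\omega\ge0$. By \eqref{eq:scalar}, $\omega\le h+h|\mu|<\pi$. Rewrite \eqref{eq:scalar} as
\begin{align}\label{eq:identity}
-we^{-z}=z+h(e^{-rz}-e^{-z})=z\Big(1+h\int_r^1e^{-tz}dt\Big).
\end{align}

(Modulus) Since $|e^{-z}|\le1$, $|z|\ge\omega$, and the modulus of the last factor is at least its real part,
\begin{align}\label{eq:modulus}
|w|\ge\omega+h\omega\int_r^1e^{-t\sigma}\cos(t\omega)\,dt.
\end{align}
If $\omega>\frac{\pi}{2}$, the integrand is nonnegative for $t\le\frac{\pi}{2\omega}$, and at least $\cos(t\omega)$, which is negative, for $\frac{\pi}{2\omega}<t\le1$. Hence
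\begin{align*}
|w|\ge\omega+h\omega\int_{\pi/(2\omega)}^1\cos(t\omega)\,dt
\ge\omega-\frac{\pi}{2}(1-\sin\omega)\ge\frac{\pi}{2},
\end{align*}
because $\frac{\pi}{2}\sin\omega\ge\pi-\omega$ on $[\frac{\pi}{2},\pi]$ by concavity. This contradicts $|w|<\frac{\pi}{2}$. Thus $\omega\le\frac{\pi}{2}$, the function $e^{-t\sigma}\cos(t\omega)$ is nonnegative and nonincreasing on $[0,1]$, and \eqref{eq:modulus} gives $\omega\le|w|$.

(Real part) Now $|\arg w-\omega|\le|\arg w|+|w|<\frac{\pi}{2}$, so the left member of \eqref{eq:identity} has a negative real part. The real part of the middle member is
\[
\sigma+h\big(e^{-r\sigma}\cos(r\omega)-e^{-\sigma}\cos\omega\big)\ge0,
\]
a contradiction.
\end{proof}

\subsection{Network with intra- and cross-layer delays}
Define
\begin{align}\label{eq:margin}
\tau^*=\min_{k=1,\ldots,d}\frac{\frac{\pi}{2}-|\alpha_k|}{\lambda_{\max}|\zeta_k|}.
\end{align}
Clearly $\tau_{\max}\le\tau^*$. Also $\tau_{\max}'\le\tau_{\max}$, since $|\zeta_k|\le1+|a_k|+|b_k|$. Therefore, the next theorem contains both cases of Problem~\ref{prob}.

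\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and $0\le\tau_1\le\tau_2<\tau^*$. Then the system \eqref{eq:network} achieves a consensus, and every $\m{x}_i(t)$ converges exponentially to $\frac1n\sum_{j=1}^n\m{x}_j(0)$.
\end{Theorem}

\begin{proof}
Take an orthonormal basis of eigenvectors $\m{u}_i$ of $\m{L}$, with $\m{L}\m{u}_i=\lambda_i\m{u}_i$ and $\m{u}_1=\m{1}_n/\sqrt n$. Writing $\m{x}=\sum_i\m{u}_i\otimes\m{y}_i$ turns \eqref{eq:network} into
\[
\dot{\m{y}}_i(t)=-\lambda_i\m{y}_i(t-\tau_1)-\lambda_i\m{A}_{\rm cross}\m{y}_i(t-\tau_2).
\]
The vector $\m{y}_1=\frac{1}{\sqrt n}\sum_j\m{x}_j$ is constant for $t\ge0$, so it suffices to show that $\m{y}_i$ decays exponentially for $i\ge2$. Its characteristic determinant is the product over $k$ of
\begin{align}\label{eq:factor}
s+\lambda_ie^{-\tau_1s}+\lambda_i\mu_ke^{-\tau_2s}.
\end{align}

If $\tau_2=0$, the only zero of \eqref{eq:factor} is $-\lambda_i\zeta_k$, which has a negative real part. If $\tau_2>0$, multiplying \eqref{eq:factor} by $\tau_2$ gives the left side of \eqref{eq:scalar} with
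\[
z=\tau_2s,\quad r=\tau_1/\tau_2,\quad h=\lambda_i\tau_2,\quad\mu=\mu_k.
\]
By \eqref{eq:margin}, $w=h\zeta_k$ satisfies $|w|+|\arg w|<\frac{\pi}{2}$. As $\operatorname{tr}\m{A}=d$, some eigenvalue of $\m{A}$ has modulus at least one, and so $h<\lambda_{\max}\tau^*\le\frac{\pi}{2}$. By Lemma~\ref{lem:scalar}, all zeros of \eqref{eq:factor} have negative real parts, and the criterion of Section~\ref{sec:modeling} applies.
\end{proof}

This settles Problem~\ref{prob}. The remarks below are not needed for the proof.

\begin{Remark}\label{rem:comparison}
The estimate $\omega\le|w|$ replaces the two frequency estimates in \cite{Vu2024}. The one used there for case (i) rests on
\[
\big|e^{-\sigma\tau_1}\sin(\omega\tau_1)+a_ke^{-\sigma\tau_2}\sin(\omega\tau_2)\big|\le(1+a_k)e^{-\sigma\tau_1},
\]
where $\sigma+\jmath\omega$ is the unscaled root. This follows from the triangle inequality if $a_k\ge0$, but is not a valid inequality for $a_k<0$: take $\sigma=\tau_1=0$, $\omega\tau_2=\frac{\pi}{2}$, and $a_k=-0.9$. Since $\sum_ka_k=0$, a negative $a_k$ occurs unless all $a_k$ vanish. Lemma~\ref{lem:scalar} needs no sign condition. The last line of the proof in \cite{Vu2024} also mentions the whole range $\tau_1\le\tau_2<\tau_{\max}$, which its estimates do not cover. Theorem~\ref{thm:main} confirms consensus in that range.
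\end{Remark}

\begin{Remark}\label{rem:sharp}
The bound $\tau^*$ cannot be increased. Let $k$ attain the minimum in \eqref{eq:margin}. Since $\m{A}$ is real, we may assume $\alpha_k\le0$. Put $\omega=\lambda_{\max}|\zeta_k|$, so that $\omega\tau^*=\frac{\pi}{2}+\alpha_k$ and $\lambda_{\max}\zeta_ke^{-\jmath\omega\tau^*}=-\jmath\omega$. If $\m{A}\m{v}=\zeta_k\m{v}$ with $\m{v}\ne\m{0}$, then $\m{u}_n\otimes\re(e^{\jmath\omega t}\m{v})$ is a nonconstant periodic solution of \eqref{eq:network} for $\tau_1=\tau_2=\tau^*$, and consensus fails.
\end{Remark}

\begin{Remark}
The order $\tau_1\le\tau_2$ cannot be dropped from Theorem~\ref{thm:main}. Let $d=3$ and let all off-diagonal entries of $\m{A}$ equal $-\frac14$. The $\mu_k$ are $-\frac12,\frac14,\frac14$, and $\lambda_{\max}\tau^*=\frac{2\pi}{5}$. For $\tau_2=0$ and $\lambda_{\max}\tau_1=\frac{2\pi}{3\sqrt3}<\frac{2\pi}{5}$, the factor \eqref{eq:factor} with $i=n$ and $\mu_k=-\frac12$ vanishes at $s=\jmath\frac{\sqrt3}{2}\lambda_{\max}$.
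\end{Remark}

\begin{Remark}
For $\tau_1=0$, no bound on $\tau_2$ is needed \cite[Thm.~2]{Vu2024}. This follows from the usual modulus comparison: if $\re s\ge0$ and $i\ge2$, then $|s+\lambda_i|\ge\lambda_i>|\lambda_i\mu_ke^{-\tau_2s}|$, so \eqref{eq:factor} does not vanish.
\end{Remark}

\section{Two-layer networks}
\label{sec:twolayer}
For $d=2$, let $p=a^{12}a^{21}$ be the product of the off-diagonal entries of $\m{A}$. The eigenvalues of $\m{A}$ are $1\pm\sqrt p$ if $p\ge0$, and $1\pm\jmath\sqrt{|p|}$ if $p<0$. Substituting them into \eqref{eq:margin} gives the following form of Theorem~\ref{thm:main} and Remark~\ref{rem:sharp}.

\begin{Corollary}
Let Assumptions~\ref{as:1} and \ref{as:2} hold with $d=2$ and $|p|<1$. The system \eqref{eq:network} achieves a consensus if $0\le\tau_1\le\tau_2<\tau^*$, and does not if $\tau_1=\tau_2=\tau^*$, where
\[
\tau^*=\begin{cases}
\dfrac{\pi}{2\lambda_{\max}(1+\sqrt p)}, & 0\le p<1,\\[3mm]
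\dfrac{\frac{\pi}{2}-\arctan\sqrt{|p|}}{\lambda_{\max}\sqrt{1+|p|}}, & -1<p<0.
\end{cases}
\]
\end{Corollary}

The four-agent network of \cite{Vu2024} has $\lambda_{\max}=4$. For $p=0.5$, the corollary gives $\tau^*\approx0.230$, the delay at which sustained oscillations are reported there. For $p=-0.5$, it gives $\tau^*\approx0.195$, while conditions (i) and (ii) of Problem~\ref{prob} give about $0.138$ and $0.140$.

\section{Conclusions}
\label{sec:conclusion}
Both consensus conditions of \cite[Thm.~4]{Vu2024} follow from the modulus and the real part of the identity \eqref{eq:identity}. Under Assumptions~\ref{as:1}--\ref{as:3}, the argument also shows that the margin for equal delays remains valid whenever the intra-layer delay is the smaller one. This can fail for the opposite order of the delays, and the margin for that case is not determined here.

\end{document}
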